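# Arc Consistency with Signed Weights: A Randomized Polynomial-Time Null Cone Test for Bounded Dimension and Arity

Claude

*Autonomous unpublished manuscript*

**Abstract** *Sum-product arc consistency decreases an upper bound on the partition function, and it proves that the partition function vanishes when the bound tends to zero. For non-negative weights, a linear program decides whether this happens. For signed weights, the natural equivalent transformations are changes of basis on the edges of a tensor network. The question then becomes a null cone problem for a non-commutative group, for which the known general algorithms have exponential running time bounds.*

*We show that this problem can be decided in randomized polynomial time for rational weights on arbitrary graphs and hypergraphs, provided that the number of labels per edge and the arity of the tensors are bounded by constants. We pass to a constraint problem whose labels are weighted flags of subspaces. Its linear programming relaxation is exact but exponentially large, and we show how to find polynomially many constraints that suffice. We also show that a deterministic polynomial-time algorithm for the hypergraph case, even with two labels and arity seven, would derandomize polynomial identity testing.*

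## 1 Introduction

Werner and Shekhovtsov [24] described relaxation labeling, max-sum diffusion and a new sum-product algorithm as a single procedure, which decreases an upper bound by local equivalent transformations. One outcome was a test of unsatisfiability: if the sum-product bound can be made arbitrarily small, the partition function is zero. This happens exactly when Schlesinger's linear programming relaxation [23] is infeasible. They noted that their framework does not cover weights of both signs.

With signed weights, the partition function can also vanish by cancellation. Rescaling individual weights cannot detect this, but changing the basis on each edge often can. Such changes are known as holographic [22] or gauge [7] transformations, and the corresponding arc consistent state is the minimal canonical form of Acuaviva *et al.* [1]. Deciding whether they can drive the bound to zero is an instance of the **null cone problem**, which asks whether the closure of a group orbit contains the origin.

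Polynomial-time algorithms for the null cone problem are a central goal of non-commutative optimization [5]. They are known for commutative groups, where the problem is linear programming, and for tuples of matrices and quiver representations [9, 12, 10]. The general algorithms of [5] are polynomial in the inverse of the weight margin, which can be exponentially small for the systems considered here. The algorithms of [1] concern one repeated tensor, so that the group does not grow with the network.

We give a randomized polynomial-time algorithm for arbitrarily many tensors connected in an arbitrary way, assuming that dimensions and arities are bounded (Theorem 2). To our knowledge, none was known even for two labels. We also show that derandomizing Theorem 2 would derandomize polynomial identity testing (Theorem 9).

Several ingredients are known. We use Kempf's criterion [14] and the convex geometry of filtrations [8], which Hamada and Hirai [10] applied to matrix tuples. That a symmetric averaging operation makes the relaxation exact is a principle from valued constraint satisfaction [17]. The new part is a method for solving the resulting exponentially large relaxation (§4–§6).

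We write tuples as $\langle\cdots\rangle$. A subspace is **proper** if it is neither zero nor the whole space. Constants in $O(\cdot)$ depend only on the bounds $d$ and $k$ introduced below.

## 2 Networks with Signed Weights

Let $T$, $E$ and $P$ be finite sets of **vertices**, **edges** and **legs**. Each leg $p$ belongs to one vertex and one edge, and has a sign $\varepsilon_p=\pm1$. The legs of vertex $t$ form the set $P_t$ and those of edge $e$ the set $P_e$.

Each edge has a finite label set $X_e$ and a space $V_e=K^{X_e}$ over a field $K$. We put $V_p=V_e$ for $p\in P_e$. Each vertex carries a tensor $g_t$ with one factor for each $p\in P_t$. This factor is $V_p$ if $\varepsilon_p=1$ and the dual space $V_p^*$ otherwise.

We call $\mathbf g=\langle g_t\mid t\in T\rangle$ a **system**. It has **dimension** at most $d$ if all $|X_e|\le d$, and **arity** at most $k$ if all $|P_t|\le k$. A **reparameterization** is a tuple $\boldsymbol\varphi$ of matrices $\varphi_e\in\mathrm{GL}(V_e)$. It acts by $\varphi_e$ on the positive legs of $e$ and by the inverse transpose on the negative ones, giving a system $\mathbf g^{\boldsymbol\varphi}$.

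**Definition 1.** *A system over $\mathbb Q$ is* **null** *if complex reparameterizations can bring all its tensors simultaneously arbitrarily close to zero.*

A system is a **network** if every edge has exactly two legs, of opposite signs. Its partition function and upper bound are

$$F(\mathbf g)=\sum_{\mathbf x\in\prod_e X_e}\ \prod_{t}g_t(\mathbf x),\qquad \bar F(\mathbf g)=\prod_t\|g_t\|_1 .$$

We have $|F(\mathbf g)|=|F(\mathbf g^{\boldsymbol\varphi})|\le\bar F(\mathbf g^{\boldsymbol\varphi})$. A sum-product problem of [24] becomes a network if we represent each variable by a diagonal tensor, with one leg per neighbor, and each variable pair by a matrix. Then $\bar F$ is the bound of [24], whose reparameterizations are our positive diagonal ones.

**Example 1.** Join $g_1=(1,1)$ and $g_2=(1,-1)$ by one edge. Diagonal reparameterizations leave $\bar F\ge4$. In a basis whose first vector is $g_1$, the tensors read $(1,0)$ and $(0,c)$. Rescaling that basis takes $\bar F$ to zero.

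A **cover** of a network has the same finite number of copies of every vertex. For each edge, the copies of one leg are joined to those of the other by a bijection. The following is standard invariant theory, see [1, 6] for related statements.

**Theorem 1.** *For a connected network over $\mathbb Q$, the following are equivalent: (i) it is null; (ii) $\inf_{\boldsymbol\varphi}\bar F(\mathbf g^{\boldsymbol\varphi})=0$; (iii) $F$ vanishes on all its covers.*

*Proof.* Scalar matrices on a spanning tree can multiply the tensors by any positive factors with product one. Hence (i) and (ii) are equivalent. A system is null iff all homogeneous invariant polynomials of positive degree vanish on it. By the first fundamental theorem for general linear groups, these are spanned by complete contractions of copies of the tensors. For a connected network, such contractions are the partition functions of covers. ∎

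The Kempf–Ness theorem [15, 1] gives a further interpretation. A network is not null iff the closure of its orbit contains a non-zero network in which the two Gram matrices at every edge agree, up to transposition. This is the matrix form of sum-product arc consistency.

Our main result is proved in §3–§6.

**Theorem 2.** *For all fixed $d$ and $k$, there is a bounded-error randomized polynomial-time algorithm that decides whether a given system over $\mathbb Q$ of dimension at most $d$ and arity at most $k$ is null.*

## 3 From Reparameterizations to Labelings

### 3.1 Filtrations as Labels

A **filtration** $\lambda$ of a space $V$ is given by a basis and a real weight for each basis vector. Two descriptions are identified if, for every $s$, the basis vectors of weight at least $s$ span the same subspace. Any two filtrations can be described in a common basis.

Let $1_W$ be the filtration with weight one on a basis of $W$ and zero on the remaining basis vectors. Every filtration has a unique form

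$$\lambda=c\,1_V+\sum_j r_j1_{W_j},\tag{1}$$

where the $W_j$ form a chain of proper subspaces and the **gaps** $r_j$ are positive.

Let each leg of $t$ have a filtration. A basis tensor receives the sum of the weights of its factors, taken with the signs $\varepsilon_p$. Let $f_t$ be the least weight of a basis tensor that occurs in $g_t$ with a non-zero coefficient. It depends only on the filtrations. Zero tensors impose no condition and are deleted.

Over $\mathbb C$, multiplying every basis vector of weight $w$ by $\mathrm e^{-\beta w}$ gives a reparameterization $\boldsymbol\varphi_\beta$ with

$$f_t=-\lim_{\beta\to\infty}\beta^{-1}\log\|g_t^{\boldsymbol\varphi_\beta}\|_1 .$$

Thus $f_t$ arises by the dequantization used in [24].

**Definition 2.** *A* **solution** *of a system over $K$ assigns to each edge a filtration defined over $K$, used on all legs of that edge, so that $f_t>0$ for all $t$.*

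We use the rational form of the Hilbert–Mumford criterion.

**Theorem 3** (Kempf [14])**.** *A system over $\mathbb Q$ is null iff it has a solution over $\mathbb Q$.*

### 3.2 Barycenters

For $\lambda$ as in (1), the **degree** of a subspace $U$ is

$$\deg_\lambda U=c\dim U+\sum_j r_j\dim(W_j\cap U).$$

Let $(\lambda,z)$ and $\operatorname{dist}(\lambda,z)$ be the scalar product and Euclidean distance of the weights of two filtrations in a common basis. If $z=c'1_V+\sum_jr'_j1_{W'_j}$, then

$$(\lambda,z)=c'\deg_\lambda V+\sum_jr'_j\deg_\lambda W'_j.\tag{2}$$

Filtrations form a complete CAT(0) space, whose geodesics are the linear segments in common bases [8]. On such segments $f_t$ is a minimum of linear functions. It is therefore jointly concave, and 1-Lipschitz in each leg. The function $\lambda\mapsto\deg_\lambda U$ is concave too, since it is the function $f$ of the antisymmetrized product of a basis of $U$.

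A finitely supported random filtration $\lambda$ has a **barycenter** $y$, the unique minimizer of $\Psi(z)=(z,z)-2\,\mathbb E(\lambda,z)$. We use two facts about complete CAT(0) spaces [21]. The first is the variance inequality

$$\Psi(z)-\Psi(y)\ge\operatorname{dist}(z,y)^2.\tag{3}$$

The second is Jensen's inequality: a continuous concave function is at least as large at the barycenter as its expectation. It also applies to tuples of filtrations, whose barycenters are taken componentwise.

### 3.3 Passing to a Finite Field

We reduce modulo a random prime, as in [16].

**Theorem 4.** *Let $\mathbf g$ have integer entries, bit size $n$, dimension at most $d$ and arity at most $k$. If $\mathbf g$ is null, it has a solution modulo every prime. Otherwise it has a solution modulo at most $2^{n^{O(1)}}$ primes.*

*Proof.* Let $\mathbf g$ be null and take a solution over $\mathbb Q$. Each of its filtrations can be described in a basis of the lattice $\mathbb Z^{X_e}$. In these bases the tensors are integral and their coefficients of non-positive weight vanish. This persists modulo every prime.

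Let $\mathbf g$ not be null. Call a family of sets $S_t$ of tensor positions *admissible* if some weights on the labels of the edges make all these positions positive. There are $2^{O(n)}$ such families. For each, consider the polynomial equations saying that $\varphi_e\psi_e$ is the identity for all $e$, and that $g_t^{\boldsymbol\varphi}$ vanishes outside $S_t$ for all $t$, with $\psi_e$ used for $\varphi_e^{-1}$. They have bounded degree, $O(n)$ unknowns and no complex solution.

By the arithmetic Nullstellensatz [18], the ideal that such polynomials generate over $\mathbb Z$ contains a non-zero integer with $2^{n^{O(1)}}$ bits. If $\mathbf g$ has a solution modulo $q$, then $q$ divides one of these integers. ∎

After clearing denominators, a random prime with sufficiently many, but polynomially many, bits thus preserves the answer with high probability. Theorem 2 therefore follows from the next statement.

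**Theorem 5.** *Fix $d$ and $k$. Given a prime $q$ and a system over $\mathbb F_q$ of dimension at most $d$ and arity at most $k$, the existence of a solution can be decided with bounded error in randomized time polynomial in $|T|+|E|+\log q$.*

In §4–§6 we have $K=\mathbb F_q$ and $n=|T|+|E|+\log q$.

## 4 Linear Programming Relaxation

### 4.1 The Relaxation

Put $\kappa=7kd^2$. With the bases of a solution fixed, the conditions $f_t\ge\kappa$ form a feasible system of linear inequalities in at most $d|E|$ weights. Its rows are integral with $\ell_1$-norm at most $k$. By Cramer's rule, it has a solution with all weights in $[-B,B]$, where $B=\kappa\, d|E|\,k^{d|E|}$.

Fix a vertex $t$ and consider the cube of all weights in $[-B,B]$ on its legs. Cut it by the hyperplanes on which two weights of one leg are equal, and by those on which two basis tensors have equal weight. Let $\Omega_t$ be the set of corners of the resulting cells, so that $|\Omega_t|=O(1)$. A **local label** of $t$ consists of a basis for each leg and a weight vector from $\Omega_t$. It defines a filtration $\lambda_p$ on each leg $p\in P_t$.

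Let $Q_0$ be the polytope of all tuples $\boldsymbol\mu=\langle\mu_t\rangle$ of probability distributions on local labels with $\mathbb E f_t\ge\kappa$ for all $t$. Define

$$h_p(U)=\mathbb E\deg_{\lambda_p}U=c_p\dim U+\sum_W\nu_p(W)\dim(W\cap U).\tag{4}$$

Here $c_p$ is the expected value of $c$ in (1), and $\nu_p(W)$ is the expected gap at the proper subspace $W$, counted as zero when $W$ is absent from the chain. The measure $\nu_p$ is linear in $\boldsymbol\mu$ and has mass at most $2B$.

The **consistency equations** for a subspace $U\subseteq V_e$ are

$$h_p(U)=h_{p'}(U)\qquad\forall p,p'\in P_e.\tag{5}$$

If the system has a solution, some point of $Q_0$ satisfies all equations (5). Indeed, take a solution with $f_t\ge\kappa$ and weights in $[-B,B]$. At each vertex, write its weights as a convex combination of the corners of a cell containing them. For fixed bases, $f_t$ and all degrees are linear on that cell.

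### 4.2 Rigid Subspaces Suffice

**Definition 3.** *Given $\boldsymbol\mu$, a subspace $U\subseteq V_p$ is* **rigid** *for leg $p$ if there is $s\in\mathbb R$ such that*

$$h_p(U)-s\dim U\ \ge\ h_p(U')-s\dim U'+1\qquad\forall U'\ne U.\tag{6}$$

**Theorem 6.** *Suppose that for every edge $e$, a point $\boldsymbol\mu\in Q_0$ satisfies (5) for $V_e$ and for all subspaces that are rigid for some leg of $e$. Then the system has a solution.*

*Proof.* Let $y_p$ be the barycenter of $\lambda_p$, and $\Psi_p$ the function that it minimizes. By Jensen's inequality, $f_t\ge\kappa$ at $\langle y_p\mid p\in P_t\rangle$, and

$$h_p(U)\le\deg_{y_p}U\qquad\forall U.\tag{7}$$

Equality holds if $U$ is $V_p$ or belongs to the chain of $y_p$. To see this, differentiate $\Psi_p(y_p+r1_U)$ at $r=0$, using (2).

Every $U$ at which $y_p$ has a gap of at least 2 is rigid. Let $s$ be the midpoint of this gap. In a basis common to $y_p$ and $1_{U'}$, the subspace $U$ is spanned by the vectors of weight at least $s+1$, and the other vectors have weight at most $s-1$. Hence (6) holds with $\deg_{y_p}$ in place of $h_p$. By (7) and its equality case, it holds for $h_p$.

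Obtain $\hat y_p$ from $y_p$ by deleting the terms of (1) with gaps less than 2. Then $\operatorname{dist}(\hat y_p,y_p)\le\delta$, where $\delta=2d^2$. The equality case of (7) gives

$$\Psi_p(\hat y_p)-\Psi_p(y_p)=\operatorname{dist}(\hat y_p,y_p)^2\le\delta^2 .$$

For two legs $p,p'$ of one edge, (3) now yields

$$\Psi_p(\hat y_{p'})-\Psi_p(\hat y_p)\ge\operatorname{dist}(\hat y_{p'},y_p)^2-\delta^2.$$

Add the same inequality with $p$ and $p'$ exchanged. By (2) and the hypothesis, $\Psi_p$ and $\Psi_{p'}$ agree at both $\hat y_p$ and $\hat y_{p'}$, so the left sides cancel. Thus $\operatorname{dist}(\hat y_{p'},y_p)\le\sqrt2\,\delta$, and $\operatorname{dist}(y_{p'},y_p)\le3\delta$.

Give each edge the barycenter of one of its legs. Then $f_t\ge\kappa-3k\delta>0$ for all $t$. ∎

The rigid subspaces depend on $\boldsymbol\mu$. Imposing their equations may move $\boldsymbol\mu$ and create new ones, so Theorem 6 alone gives no polynomial bound.

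## 5 Locating Rigid Subspaces

Put $\gamma=1/(2d^2+2)$.

### 5.1 Improving a Flag

A **flag** of leg $p$ is a chain $0=D_0\subset\dots\subset D_r=V_p$. Its **sections** are the triples $i=\langle p,D_{l-1},D_l\rangle$. For such a section, put

$$M_i=D_l/D_{l-1},\qquad W|_i=\big((W\cap D_l)+D_{l-1}\big)/D_{l-1}.$$

Let $\nu_i$ be the image of $\nu_p$ under $W\mapsto W|_i$, restricted to the proper subspaces of $M_i$. Let $m_i$ be one plus the mass of $\nu_i$. It is affine in $\boldsymbol\mu$ and lies in $[1,1+2B]$.

For a subspace $U\subseteq M_i$, let $R_i(U)$ be the set of proper subspaces $A\subset M_i$ with

$$b_i(A,U):=\dim(A\cap U)-\frac{\dim A\,\dim U}{\dim M_i}\ \ge\ 0.\tag{8}$$

For $U\subseteq V_p$, the **polygon** of a flag joins the points $\langle\dim D_l,\dim(D_l\cap U)\rangle$. The flag is **adapted** to $U$ if its polygon is concave. The trivial flag $0\subset V_p$ is always adapted. One adapted flag is **better** than another if its polygon is nowhere lower and somewhere higher, or if it has the same polygon and more members.

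This strict order depends only on the set of points. Hence a sequence of successively better flags has at most $J=2^{(d+1)^2}$ members.

**Theorem 7.** *Let $U$ be rigid for $p$, and let $D$ be a flag adapted to $U$ that does not have $U$ as a member. Then $D$ has a section $i$ with*

$$\nu_i\big(R_i(U|_i)\big)\ge2\gamma\,m_i.\tag{9}$$

*Inserting the preimage of any $A\in R_i(U|_i)$ into $D$ gives a flag with a subflag that is adapted to $U$ and better than $D$.*

*Proof.* Number the sections $1,\dots,r$. The slopes $\sigma_l=\dim U|_l/\dim M_l$ of the polygon are non-increasing. Put $\sigma_0=1$ and $\sigma_{r+1}=0$. The numbers $\sigma_l-\sigma_{l+1}$, for $0\le l\le r$, are non-negative and sum to one. For every subspace $W$,

$$\sum_{l=0}^r(\sigma_l-\sigma_{l+1})\dim(W\cap D_l)=\sum_{l=1}^r\sigma_l\dim W|_l ,$$

and for $W=V_p$ this equals $\dim U$. Average (6) over $U'=D_l$ with these coefficients. The terms containing $s$ and $c_p$ cancel, leaving

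$$\sum_W\nu_p(W)\Big[\dim(W\cap U)-\sum_l\sigma_l\dim W|_l\Big]\ge1.$$

We have $\dim(W\cap U)\le\sum_l\dim(W|_l\cap U|_l)$. Also, $b_l(A,\cdot)$ vanishes when $A$ is zero or $M_l$. Therefore some section $i$ satisfies

$$\sum_A\nu_i(A)\,b_i(A,U|_i)\ge1/d.$$

The values of $b_i$ are at most $d$, and its negative values are at most $-1/d$. Writing $x$ for the left side of (9), we obtain $dx-(m_i-1-x)/d\ge1/d$. This is (9).

Let $\tilde A$ be the preimage of $A$. By the modular law,

$$\dim(\tilde A\cap U)=\dim(D_{i-1}\cap U)+\dim(A\cap U|_i).$$

So (8) says that the point of $\tilde A$ lies on or above the polygon. Keep the members whose points lie on the new upper concave envelope. They form the required subflag. ∎

### 5.2 Ladders Are Short

The next theorem will bound the number of iterations of our algorithm. It is essential that the bound does not depend on $q$. The argument comes from online learning [4, 19]. A similar bound is used in [3] to solve large games.

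**Theorem 8.** *Let $I$ be a finite family of sections. For $r=1,\dots,N$ and $i\in I$, let $\rho_i^r$ be a measure of mass at most 2 on the proper subspaces of $M_i$. For $s=1,\dots,N$, let $\pi_s$ be a probability distribution on pairs $\langle i,U\rangle$ with $U\subseteq M_i$, and put*

$$G(s,r)=\mathbb E_{\langle i,U\rangle\sim\pi_s}\,\rho_i^r(R_i(U)).$$

*Suppose that for some $\theta$ we have $G(s,r)\ge\theta+\gamma/8$ when $r>s$ and $G(s,r)\le\theta-\gamma/8$ when $r\le s$, or the same with the two cases exchanged. Then $N\le(2|I|)^{O(1)}$.*

*Proof.* Represent a subspace $A$ of dimension $a$ by a Plücker vector in the exterior algebra of $M_i$. The condition $\dim(A\cap U)\ge j$ says that this vector lies in $\Lambda^jU\wedge\Lambda^{a-j}M_i$. Hence there is a linear subspace $H_{i,U}$ of the exterior algebra such that $A\in R_i(U)$ iff the vector of $A$ lies in $H_{i,U}$. Its dimension is at most $2^d$.

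Let $L=\lfloor\log_2N\rfloor$. Choose $s$ uniformly in $\{1,\dots,2^L\}$ and locate it by binary search. In step $l$, let $r_l$ be the first element of the upper half of the current interval, and let $\xi_l$ be the sign of $G(s,r_l)-\theta$. The $\xi_l$ are independent uniform signs, and $r_l$ depends only on earlier signs. Therefore

$$L\gamma/8\ \le\ \mathbb E\sum_l\xi_l\,G(s,r_l).$$

Independently for each $i$ and $r$, draw a vector $w_i^r$. It is the vector of $A$ with probability $\rho_i^r(A)/2$. With the remaining probability it is a dummy vector in an additional dimension. Then

$$L\gamma/16\ \le\ \mathbb E\max_{i,U}\sum_l\xi_l\,[\,w_i^{r_l}\in H_{i,U}\,],\tag{10}$$

where the brackets denote an indicator.

Fix the draws. For $i\in I$ and $S\subseteq\{1,\dots,L\}$ with $|S|\le2^d$, let $z_l^{i,S}=1$ if $l\in S$ or if $w_i^{r_l}$ is spanned by the vectors $w_i^{r_{l'}}$ with $l'\in S$, $l'<l$. Otherwise let $z_l^{i,S}=0$. This value depends only on the signs before step $l$.

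Every sequence of indicators in (10) equals some $z^{i,S}$: take for $S$ the steps at which the span of the vectors seen in $H_{i,U}$ grows. So the maximum in (10) is at most the maximum of $|I|(L+1)^{2^d}$ martingales with increments in $[-1,1]$. The exponential moment bound for such martingales gives

$$L\gamma/16\le\sqrt{2L\big(\ln|I|+2^d\ln(L+1)\big)}.$$

Hence $L=O(\log(2|I|))$. ∎

## 6 The Algorithm

In this section we prove Theorem 5. The algorithm is a recursion of constant depth $J$, in which each level prepares one application of Theorem 7.

### 6.1 Description

At each level we fix reference values $m_i^\circ$ and restrict $\boldsymbol\mu$ to the **box** $m_i^\circ/2\le m_i\le2m_i^\circ$. A **probe** is a linear function

$$a_{i,U}(\boldsymbol\mu)=\nu_i(R_i(U))/m_i^\circ .$$

Probes created at different levels are regarded as distinct. Inside the box, $\nu_i/m_i^\circ$ has mass at most 2, as required by Theorem 8.

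A **net** for $\boldsymbol\mu$ at section $i$ is a set of proper subspaces of $M_i$ that meets $R_i(U)$ whenever $a_{i,U}(\boldsymbol\mu)>\gamma/4$. Inside the box, each such $R_i(U)$ carries more than a fraction $\gamma/8$ of $\nu_i$. There are at most $q^{d^2}$ subspaces $U$, so the greedy algorithm finds a net of size $O(\log q)$.

The procedure $\mathrm{Refute}(j,Q,\mathcal D,\mathcal A)$ receives a level $j$, a polytope $Q\subseteq Q_0$, a list $\mathcal D_p$ of flags for each leg, and a set $\mathcal A$ of probes. It either stops the whole computation with the answer YES, or returns a set $C$ of constraints with $Q\cap C=\emptyset$. Here $Q\cap C$ denotes the points of $Q$ that satisfy $C$. Every returned constraint is a consistency equation or an inequality $a\le\gamma/2$ with $a\in\mathcal A$.

For $j<J$, let $I$ be the set of all sections of the listed flags. Start with $C=\emptyset$.

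1. If $Q\cap C=\emptyset$, return $C$.
2. Choose a point of $Q\cap C$ that maximizes $\sum_{i\in I}\ln m_i$ up to $1/100$, and let $m_i^\circ$ be its values of $m_i$. Let $Q'$ be the intersection of $Q$ with the resulting box. Set $N_i=\emptyset$ for all $i\in I$.
3. If $Q'\cap C=\emptyset$, go to 1.
4. Choose $\boldsymbol\mu\in Q'\cap C$ and add a net for it to each $N_i$.
5. Let $\mathcal A'=\{\,a_{i,U}\mid i\in I,\ R_i(U)\cap N_i=\emptyset\,\}$. Let $\mathcal D'_p$ consist of $\mathcal D_p$ and all subflags of the flags obtained by inserting into some $D\in\mathcal D_p$ the preimage of one $A\in N_i$, where $i$ is a section of $D$.
6. Call $\mathrm{Refute}(j+1,\,Q'\cap C,\,\mathcal D',\,\mathcal A\cup\mathcal A')$. Add the returned constraints to $C$, except for the inequalities belonging to $\mathcal A'$. Go to 3.

For $j=J$, start with $C$ consisting of the consistency equations for all members of all listed flags. Repeat the following for $s=1,2,\dots$

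7. If $Q\cap C=\emptyset$, return $C$. Otherwise choose $\boldsymbol\mu^s\in Q\cap C$.
8. If some convex combination of $\boldsymbol\mu^1,\dots,\boldsymbol\mu^s$ satisfies $a\le3\gamma/4$ for all $a\in\mathcal A$, answer YES.
9. Otherwise, the minimax theorem gives a convex combination of at most $s+1$ probes from $\mathcal A$ that exceeds $3\gamma/4$ at each of $\boldsymbol\mu^1,\dots,\boldsymbol\mu^s$. Add $a\le\gamma/2$ to $C$ for each of these probes.

The algorithm calls the procedure at level 0 with $Q_0$, the trivial flags and no probes. If this call returns, the answer is NO.

### 6.2 Correctness

If the answer is NO, some consistency equations have no common solution in $Q_0$. By §4.1, the system has no solution.

Suppose that the answer is YES, and let $\boldsymbol\mu$ be the point found in step 8. It lies in the boxes of all active calls, and all their probes are less than $\gamma$ at $\boldsymbol\mu$. Let $\mathcal D^0\subseteq\dots\subseteq\mathcal D^J$ be the lists of these calls.

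Assume that $U$ is rigid for $p$ but is not a member of any flag in $\mathcal D_p^J$. Let $j<J$ and let $D\in\mathcal D_p^j$ be adapted to $U$. Theorem 7 gives a section $i$ of $D$ with

$$a_{i,U|_i}(\boldsymbol\mu)\ge2\gamma m_i/m_i^\circ\ge\gamma .$$

This probe therefore does not belong to the set $\mathcal A'$ of level $j$, which means that $N_i$ meets $R_i(U|_i)$. By Theorem 7 and step 5, $\mathcal D_p^{j+1}$ contains an adapted flag better than $D$.

Starting from the trivial flag, we obtain $J+1$ successively better flags, which is impossible. So all rigid subspaces are listed, and $\boldsymbol\mu$ satisfies their consistency equations. By Theorem 6, the system has a solution.

### 6.3 Number of Steps

**Boxes.** Let $\Phi=\sum_i\ln m_i$, and let $\Phi^*$ be its maximum over $Q\cap C$ in step 2. Let $\boldsymbol\mu^\circ$ be the chosen point, and let $\boldsymbol\mu\in Q\cap C$ lie outside the box. Their values of some $m_i$ differ by a factor of more than 2. Evaluating $\Phi$ at their midpoint gives

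$$\Phi^*\ge\frac{\Phi(\boldsymbol\mu)+\Phi(\boldsymbol\mu^\circ)}2+\ln\frac3{2\sqrt2},$$

and so $\Phi(\boldsymbol\mu)\le\Phi^*-1/10$. When we return to step 1, only points outside the box remain. Since $0\le\Phi\le|I|\ln(1+2B)$, one call uses $O(|I|\log B)$ boxes.

**Iterations in one box.** Let $\boldsymbol\mu^1,\boldsymbol\mu^2,\dots$ be the points chosen in step 4, and consider an iteration $s$ that is not the last. After step 6, the polytope $Q'\cap C$ is non-empty, but none of its points satisfies $a\le\gamma/2$ for all $a\in\mathcal A'$.

By the minimax theorem, some convex combination of probes from $\mathcal A'$ exceeds $\gamma/2$ on this whole polytope. In particular, it does so at every $\boldsymbol\mu^r$ with $r>s$. At every $\boldsymbol\mu^r$ with $r\le s$ it is at most $\gamma/4$, because the sets $N_i$ contain nets for these points. Theorem 8 with $\theta=3\gamma/8$ bounds the number of iterations by $(2|I|)^{O(1)}$.

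**The last level.** The combination found in step 9 exceeds $3\gamma/4$ at $\boldsymbol\mu^r$ for $r\le s$, and it is at most $\gamma/2$ for $r>s$. Theorem 8 applies with $\theta=5\gamma/8$ to the sections of all preceding levels. The number of iterations is polynomial in the number of these sections.

**The whole recursion.** If a call receives $u$ flags in total, it makes $(nu)^{O(1)}$ recursive calls and passes $(nu)^{O(1)}$ flags to each. These bounds do not depend on how many constraints have accumulated. Since $J$ is constant, the total number of calls is polynomial in $n$. Returned constraints originate only at level $J$, polynomially many per call, so their total number is polynomial too.

### 6.4 Implementation

It remains to handle the exponentially large sets of local labels and probes. We use two results on polynomials in a fixed number of variables.

- A list of polynomials of bounded degree has only polynomially many zero patterns [20].
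- A system of equations over $\mathbb F_q$ can be tested for a solution in $\mathbb F_q$, and a solution found, in randomized time polynomial in the degree, the number of equations and $\log q$ [11]. For polynomially small $q$, exhaustive search suffices.

Together, they let us list one point for every zero pattern that occurs over $\mathbb F_q$. Add the polynomials one at a time and test both extensions of each pattern. The non-vanishing conditions are expressed by one equation, which says that their product times one additional variable equals one.

A local label consists of $O(1)$ field elements and a member of $\Omega_t$. Its contribution to each of $\mathbb Ef_t$, $h_p(U)$, $m_i$ and $a_{i,U}$ is determined by its weights, by the vanishing coefficients of $g_t$ in its bases, and by the dimensions of intersections of its subspaces with $O(1)$ given subspaces. The last two are determined by the zero pattern of $O(1)$ polynomials of bounded degree, as is the validity of the bases.

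At any moment, the local labels therefore fall into polynomially many classes on which all functions in use are constant. We compute a representative of each class. Restricting $\boldsymbol\mu$ to these representatives changes neither feasibility nor the attainable values of the $m_i$. The tests and choices in steps 1, 3, 4 and 7 thus become explicit linear programs. So does step 2, after approximating the logarithm by a concave piecewise linear function with polynomially many pieces.

Sets of probes are stored through the sets $N_i$ and the values $m_i^\circ$. Given explicit points $\boldsymbol\mu^r$, classify the subspaces $U\subseteq M_i$ by their dimension and by the dimensions of their intersections with the members of $N_i$ and of the supports of $\nu_i$. Again there are polynomially many classes, with computable representatives. Nets are found by the greedy algorithm on these classes, and steps 8 and 9 become an explicit matrix game.

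The only numbers in the constraints that come from earlier optimizations are the values $m_i^\circ$. Those of level $j$ are computed from constraints involving only the values of smaller levels. As the depth is constant, all bit sizes remain polynomial. Finally, repetition makes the total error probability of the randomized subroutines small. This proves Theorem 5, and with it Theorem 2. ∎

## 7 Relation to Identity Testing

In this section an edge may have more than two legs.

**Theorem 9.** *Polynomial identity testing for arithmetic circuits over $\mathbb Z$ reduces in deterministic polynomial time to deciding whether a system of dimension at most 2 and arity at most 7 is null.*

*Proof.* By [2], it suffices to decide whether an integer computed by a division-free straight-line program is zero. We may write the program as $x_1=0$, $x_2=1$, $x_3=-1$ and $x_j=x_a+x_bx_c$ for $4\le j\le N$, where $a,b,c<j$ depend on $j$.

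Give each $j$ an edge with space $\mathbb Q^2$. Put $v(x)=(1,x)$ and $u=(0,1)$. Let $G_j$ be the trilinear map from the edges $a,b,c$ to the edge $j$ given by

$$G_j(\alpha,\beta,\zeta)=(\alpha_0\beta_0\zeta_0,\ \alpha_1\beta_0\zeta_0+\alpha_0\beta_1\zeta_1).$$

It satisfies

$$G_j\big(v(x),v(y),v(z)\big)=v(x+yz),\qquad G_j\big(u,v(y),v(z)\big)=u.\tag{11}$$

Write $w_j(v)$ for the function $f$ of a vector $v$ on edge $j$, and $\tau_j$ for the sum of the two weights on that edge. The determinant form on edge $j$ has $f=-\tau_j$.

Add one-dimensional edges with weights $s_0,\dots,s_L$, where $L=2N+1$. Attaching a leg of such an edge to a tensor adds $\pm s_l$ to its function $f$. Hence each of the following conditions has the form $f_t>0$ for a tensor of arity at most 7:

$$\begin{aligned}
&s_0>0,\qquad s_{l+1}-2s_l>0 &&(l<L),\\
&w_j(v(x_j))-s_L+s_0>0,\qquad w_j(u)+s_0>0 &&(j\le3),\\
&f(G_j)+2s_L+s_0>0 &&(j\ge4),\\
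&w_N(v(0))-s_L+s_0>0,\qquad s_L+s_0-\tau_N>0.
\end{aligned}$$

Suppose that $x_N=0$. Put $s_l=3^l$, and on edge $j$ give $v(x_j)$ weight $s_L$ and $u$ weight zero. By (11), $f(G_j)\ge-2s_L$, so all the conditions hold.

Conversely, take any solution. The weight of a value of $G_j$ is at least $f(G_j)$ plus the weights of its arguments. By (11) and induction,

$$w_j(v(x_j))>s_L-4^js_0,\qquad w_j(u)>-4^js_0 .$$

If $x_N\ne0$, the vectors $v(0)$ and $v(x_N)$ are independent. Then

$$s_L+s_0>\tau_N\ge w_N(v(0))+w_N(v(x_N))>2s_L-(4^N+1)s_0 .$$

This contradicts $s_L>2^Ls_0$. By Theorem 3, the system is null iff $x_N=0$. ∎

A deterministic version of Theorem 2 would therefore imply new circuit lower bounds [13].

## 8 Conclusion

The paper makes two contributions.

First, in §3–§6 we extended the vanishing test of [24] to signed rational weights and matrix reparameterizations. For bounded dimension and arity, the test takes randomized polynomial time (Theorem 2). For connected networks, it also decides whether the partition function vanishes on every finite cover.

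Second, in §7 we showed that for general systems, already with dimension two and arity seven, the test is at least as hard as polynomial identity testing (Theorem 9). We have not proved this for networks.

The degree of the polynomial in Theorem 2 grows very quickly with $d$, so the algorithm is not practical and does not settle the case of unbounded dimension. It also does not compute the optimal bound when that bound is positive. A natural next problem is the counterpart of the equivalence test of [24]: deciding whether the orbit closures of two systems intersect.
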